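# Local Dependencies Are Enough: Dueling Bandits without a Global Model or a Bound on the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference elicitation must often choose among far more candidates than a user can compare. Dueling bandits usually cope by assuming a global model of low complexity. A recent alternative uses dependencies between comparisons, but its guarantee still grows with the number of candidates. We prove that local structure is sufficient. If the comparisons involving any one candidate form a class of eluder dimension at most $d$, then regret $\tilde O(d^2\sqrt T)$ is achievable. The bound needs no transitivity and depends neither on the number of candidates nor on the complexity of the whole preference class. Up to logarithms, we also determine the optimal rates: $d\sqrt T$ for pairwise dependencies, $d^{3/2}\sqrt T$ for linear or convex dependencies, and $T^{(2D+1)/(2D+2)}$ for a similarity between pairs of local dimension $D$. For binary row structures, finite eluder dimension is also necessary.

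## 1 Introduction

Recommender systems and language models select from enormous candidate sets, while human comparisons are scarce. Wang, Sun, and Li (2025) proposed to handle this without a parametric reward model, by letting the outcome of one comparison inform the pairs that depend on it. Their analysis covers the $K$ candidates by at most $\hat K$ clusters of size at most $\hat K$, and their regret bound scales as $\hat K^2\log T$. Since $K\le\hat K^2$, the bound is vacuous when there are fewer comparisons than candidates. Existing structured bounds avoid $K$, but pay for the complexity of a global model.

Dependencies can be locally simple and globally complex. Place the candidates at the leaves of a binary taxonomy of depth $d$, with any number per leaf. Let each comparison be governed by an unknown parameter at the lowest common ancestor of its two candidates. One candidate's comparisons, which we call its *row*, involve $d+1$ parameters, while the model has exponentially many. If each candidate also has one rival against whom the outcome is unrestricted, rows gain one parameter and the model gains $K/2$. We study three research questions (RQs).

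**RQ1:** *If every row is simple, can preferences be learned at a cost independent of the number of candidates and of the global complexity?*

The difficulty is that the winner's row is unknown, and there are too many rows for a union bound. We answer positively by aggregating experts that guess a few rows and respond pessimistically to the learner's own play.

**RQ2:** *What is the optimal regret under local structure?*

For pairwise, linear and convex dependencies, it is larger by a factor of about $\sqrt d$ than in an ordinary bandit with the structure of one row.

**RQ3:** *Which richer forms of dependency can be exploited?*

Any class of bounded row eluder dimension can be, however nonlinear. Bounded VC dimension of the rows is not enough.

Our main results are the following bounds on the worst-case minimax regret. Logarithms in $T$ and the trivial cap $T$ are omitted.

| Structure of each row | Upper bound | Lower bound |
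|---|---|---|
| (a) $d$ groups of pairwise dependencies | $d\sqrt T$ | $d\sqrt T$ |
| (b) Linear dimension $d$ | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ |
| (c) Eluder dimension $d$, convex class | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ |
| (d) Eluder dimension $d$, arbitrary class | $d^2\sqrt T$ | $d^{3/2}\sqrt T$ |
| (e) Similarity of dimension $D$ | $T^{\frac{2D+1}{2D+2}}$ | $T^{\frac{2D+1}{2D+2}}$ |

## 2 Problem Formulation

Let $\mathcal A$ be a finite set of $K$ arms, with $K$ arbitrarily large. Arm $i$ beats arm $j$ with probability $p_{i,j}$. We write $f(i,j)=2p_{i,j}-1=-f(j,i)$. The learner knows a class $\mathcal F\ni f$ of such matrices, namely those consistent with the dependencies. In round $t$ it selects arms $a_t,a_t'$, possibly equal, and observes only a sign with conditional mean $f(a_t,a_t')$. The regret is

$$R(T)=\max_{j\in\mathcal A}\ \mathbb E\sum_{t=1}^T\frac{f(j,a_t)+f(j,a_t')}{2}.$$

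We do not assume a Condorcet winner, that is, an arm $a_*$ with $f(a_*,i)>0$ for all $i\ne a_*$. When one exists, the term $j=a_*$ is the *Condorcet regret* $R^*(T)\le R(T)$.

For a distribution $\mu$ on arms, let $f(j,\mu)=\sum_i\mu(i)f(j,i)$. Antisymmetry gives

$$\sum_j\mu(j)f(j,\mu)=0.\tag{1}$$

The *exploitability* of $\mu$ is $\max_jf(j,\mu)\ge0$. It vanishes exactly at von Neumann winners (Dudík et al. 2015).

Row $i$ is the vector $f(\cdot,i)$. Let $\mathcal D_i=\{g(\cdot,i)-g'(\cdot,i):g,g'\in\mathcal F\}$. A sequence of arms $k_1,k_2,\dots$ is *$\rho$-eluding for row $i$* if for each $s$ some $h\in\mathcal D_i$ satisfies

$$|h(k_s)|>\rho,\qquad\sum_{s'<s}h(k_{s'})^2\le\rho^2.$$

The *row eluder dimension* $\operatorname{edim}(\tau)$ is the greatest such length over all $i$ and $\rho\ge\tau$, taken to be at least 1. This is the definition of Russo and Van Roy (2013), applied to one row at a time.

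Throughout, $T\ge3$, $\tau=T^{-2}$, and $\tilde O$ hides only absolute constants and powers of $\ln T$. We consider five models.

- **(a) Pairwise.** The pairs are partitioned into known groups. Every $f\in\mathcal F$ has the form $f(j,i)=u_{ji}+v_{ji}\theta_{c(j,i)}$, with known coefficients and one unknown scalar $\theta_c$ per group. Each row meets at most $d$ groups.
- **(b) Linear.** For each $i$, the vectors $\{g(\cdot,i):g\in\mathcal F\}$ span a space of dimension at most $d$.
- **(c) Convex.** $\mathcal F$ is convex and $\operatorname{edim}(\tau)\le d$.
- **(d) Arbitrary.** $\operatorname{edim}(\tau)\le d$.
- **(e) Similarity.** For every $r\in(0,1]$, each row splits into at most $3r^{-D}$ cells, on each of which every $g\in\mathcal F$ varies by at most $r$.

In upper bounds we assume $d\le T$, since they are otherwise trivial.

Wang, Sun, and Li reuse the outcome of a pair $(k,l)$ as a $\mathrm{Bernoulli}(wp_{i,j})$ observation, which means $p_{k,l}=wp_{i,j}$. Any system of such relations with positive weights falls under (a), with its connected components as groups. Their clustered setting has $d<2\hat K$. Model (a) is a case of (b) with dimension $d+1$.

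## 3 Method

The algorithm maintains weights on finitely many nonempty sets $G\subseteq\mathcal F$, which act as experts. Expert $G$ uses the lower bounds

$$\ell_G(j,i)=\inf_{g\in G}g(j,i),\qquad \ell_G(j,\mu)=\sum_i\mu(i)\ell_G(j,i).$$

The two remaining components, guess lists and a probe, are described below. Write $\operatorname{clip}$ for projection onto $[-1,1]$.

**Algorithm 1.** Input: a number of episodes $n\ge2$ and a rate $\eta\in(0,1/3]$. Let $w_1$ be unit mass on $G=\mathcal F$. For $t=1,\dots,n$:

1. Let $W_t=\sum_Gw_t(G)$. Find $\mu_t$ and distributions $\pi_t(\cdot\mid G)$ supported on $\arg\max_j\ell_G(j,\mu_t)$ such that
$$\mu_t=\frac1{W_t}\sum_Gw_t(G)\,\pi_t(\cdot\mid G).$$
2. Run the probe at $\mu_t$ to obtain estimates $Z_j$ and bonuses $b_j$. Set $s_t(j)=\operatorname{clip}(\eta Z_j)+\eta b_j$.
3. Define a transition kernel $Q_t$. With probability $1-1/n$, keep $G$. Otherwise draw $i\sim\mu_t$ and a uniform guess $H\in\mathcal H_i$, and move to $G\cap H$ if it is nonempty, keeping $G$ if not.
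4. Set $w_{t+1}(G')=\sum_{G,j}w_t(G)\,\pi_t(j\mid G)\,e^{s_t(j)}\,Q_t(G'\mid G)$.

Output $\bar\mu=\frac1n\sum_t\mu_t$.

### 3.1 `GuessRows`: Lower Bounds from a Few Guesses

Each arm $i$ has a list $\mathcal H_i$ of at most $N$ subsets of $\mathcal F$. These are *$(N,m,\varepsilon)$-guess lists* if the following holds. For every $f\in\mathcal F$ and $j\in\mathcal A$, there are sets $H(i)\in\mathcal H_i$ containing $f$ such that no sequence $i_1,\dots,i_{m+1}$ satisfies

$$\ell_{\mathcal F\cap H(i_1)\cap\dots\cap H(i_{s-1})}(j,i_s)<f(j,i_s)-\varepsilon\qquad\text{for all }s.\tag{2}$$

The reason such lists exist is that any two rows share an entry. A correct guess about row $i$ therefore reveals an entry of row $j$, and row $j$ can be underestimated only a few times. No guess has to name $j$.

**Lemma 3.1.** *Guess lists exist with the following parameters.*

- *In (a), $m=O(d\ln T)$ and $\ln N=O(\ln T)$.*
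- *In (b), $m=O(d\ln T)$ and $\ln N=O(d\ln T)$.*
- *In (c) and (d), $m\le d$ and $\ln N=O(d\ln T)$.*

*In these cases $\varepsilon=\tau\sqrt m$. In (e), for any $r\in(0,1]$, one can take $m\le3r^{-D}$, $N\le3r^{-D}\lceil2/r\rceil$ and $\varepsilon=5r$.*

The proof is in Appendix B.1.

### 3.2 `RowProbe`: Estimating Every Arm from One Anchor

A *probe* at $\mu$ draws an anchor $i\sim\mu$ and duels it against one or more independent opponents $k\sim\mu$. It returns $Z_j$ for every $j\in\operatorname{supp}\mu$. It has *cost* $\beta$ if for every $\mu$ there are numbers $b_j$, not depending on $f$, such that for all $f\in\mathcal F$,

$$|\mathbb EZ_j-f(j,\mu)|+\eta\,\mathbb EZ_j^2\le b_j,\qquad\sum_j\mu(j)b_j\le\beta.\tag{3}$$

We always take $b_j\le1$: if $b_j>1$, replace $(Z_j,b_j)$ by $(0,1)$.

**Lemma 3.2.** *There are probes using one duel whose cost is $\eta(d+1)$ in (a) and (b), $O(\eta d\ln^2T+\tau^2/\eta)$ in (c), and $r+3\eta r^{-D}$ in (e).*

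*In (d), for any $2\le n\le T$, there is a probe of cost $\tilde O(\eta d^2+d/\sqrt n)$. It uses a random number $M\le n$ of duels, whose law depends only on $n$ and has mean at most $1+\frac12\log_2n$.*

The proof is in Appendix B.2.

### 3.3 `SelfPlay`: Decision-Making with Pessimistic Experts

**Theorem 3.3.** *Given $(N,m,\varepsilon)$-guess lists and a probe of cost $\beta$, Algorithm 1 is well defined. With probability at least $1-\delta$,*

$$\max_j\sum_{t=1}^nf(j,\mu_t)\le\frac2\eta\Big(m\ln(n^2N)+\ln\frac8\delta\Big)+n(2\beta+9\eta+\varepsilon)+2m+2.$$

The bound holds for all arms simultaneously, without a union bound over them. The proof is in Appendix B.3.

**Regret analysis.** Combining the three components gives the main result.

**Theorem 3.4.** *For every class $\mathcal F$ in the respective model, whatever the number of arms, there is a learner such that for all $f\in\mathcal F$,*

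$$R(T)=\begin{cases}O(d\sqrt T\ln T)&\text{in (a)},\\ O(d^{3/2}\sqrt T\ln T)&\text{in (b)},\\ O\big((d\ln T)^{3/2}\sqrt T\big)&\text{in (c)},\\ \tilde O(d^2\sqrt T)&\text{in (d)},\\ O\big(T^{\frac{2D+1}{2D+2}}\sqrt{\ln T}\big)&\text{in (e)}.\end{cases}$$

*With probability at least $1-2/T$, it also outputs a distribution whose exploitability is at most this bound divided by $T$.*

Under a gap, the superlinear dependence on $d$ moves to a lower-order term.

**Corollary 3.5.** *Suppose $f(a_*,i)\ge\Delta>0$ for all $i\ne a_*$. Let $p=2$ in (a) and $p=3$ in (b). Without knowing $\Delta$, a learner can achieve*

$$R^*(T)=O\left(\frac{d\ln T+d^{\,p}\ln^2(2d\ln T/\Delta)}{\Delta}\right).$$

Both proofs are in Appendix B.4. In the clustered setting, the coefficient of $\ln T$ is therefore linear in $\hat K$ and does not depend on the weights.

> **Insights on RQ1:** A bound on the complexity of each row suffices. The global model can have any dimension, and almost all candidates can remain uncompared.

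**Optimality.** The rates above cannot be improved by more than logarithms, except possibly in (d).

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. For every $T$ and $d\ge4$, there are classes on which every learner has, for some $f$ in the class,*

- *$R^*(T)\ge c\min\{T,d\sqrt T\}$ in (a);*
- *$R^*(T)\ge c\min\{T,d^{3/2}\sqrt T\}$ in (b);*
- *$R^*(T)\ge c\min\{T,(d/\ln T)^{3/2}\sqrt T\}$ in (c) and (d), provided $d\ge C\ln T$.*

*These hard instances have a Condorcet winner. In (e), for every $D>0$, some class forces $R(T)\ge cT^{(2D+1)/(2D+2)}$.*

The proof is in Appendix B.5.

> **Insights on RQ2:** Ordinary bandits have rates $\sqrt{dT}$ with $d$ arms, $d\sqrt T$ in linear dimension $d$, and $T^{(D+1)/(D+2)}$ in covering dimension $D$, up to logarithms (Auer et al. 2002; Dani, Hayes, and Kakade 2008; Kleinberg, Slivkins, and Upfal 2008). Local structure multiplies the first two by $\sqrt d$ and doubles the dimension in the third.

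### 3.4 Richer Forms of Dependency

Could a weaker condition on rows suffice? Let $\mathcal G$ be a set of $\{0,1\}$-valued functions on any domain. Say that $\mathcal F$ has *rows of type $\mathcal G$* if there are known points $x_{ji}$ and reals $u_{ji},v_{ji}$ with this property: for every $f\in\mathcal F$ and every $i$, some $g\in\mathcal G$ satisfies $f(j,i)=u_{ji}+v_{ji}g(x_{ji})$ for all $j$.

**Theorem 3.7.** *If $\mathcal G$ has finite eluder dimension at scale $1/2$, all classes with rows of type $\mathcal G$ admit regret $C_{\mathcal G}\cdot\tilde O(\sqrt T)$. Otherwise, for every $T$, some such class forces $R(T)\ge3T/8$.*

In particular, threshold rows, which have VC dimension one, are not enough. The positive result also extends beyond preference matrices.

**Corollary 3.8.** *Consider a known class of finite zero-sum games $g:\mathcal X\times\mathcal Y\to[0,1]$, where querying $(x,y)$ returns a $\mathrm{Bernoulli}(g(x,y))$ sample. Suppose each row class and each column class has eluder dimension at most $d$ at scale $\tau$. With probability at least $1-2/T$, $T$ queries yield mixed strategies with duality gap $\tilde O(d^2/\sqrt T)$. If the class is convex, the gap is $\tilde O(d^{3/2}/\sqrt T)$.*

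Both proofs are in Appendix B.6.

> **Insights on RQ3:** Any information that restricts the preference matrix is usable if it bounds the row eluder dimension. For binary row types, finiteness of this dimension is exactly the condition for a sublinear guarantee independent of $K$.

## 4 Conclusions

Dependencies between comparisons can replace a global preference model, even when feedback is far scarcer than candidates. Bounded complexity of individual rows yields $\sqrt T$ regret, and we identified the optimal rates for pairwise, linear, convex and similarity-based dependencies.

## A Related Work

### A.1 Dueling Bandits

**Unstructured and globally structured preferences.** For general preferences, the bounds of Dudík et al. (2015), Saha and Gaillard (2022), and Saha and Krishnamurthy (2022) are polynomial in $K$. Kernel and Lipschitz methods use one geometry shared by all arms (Sui et al. 2017; Sharma et al. 2026). Recent results for general reward classes pay for an eluder dimension over all pairs and a covering number of the whole class (Ben Yahmed, Abeille, and Calauzènes 2026; Zhang et al. 2026). The localized eluder dimension of Bakhtiari et al. (2026) restricts the functions, whereas we restrict the domain. General upper bounds for games likewise involve the size of the model class or of the set of deviations (Foster et al. 2023).

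**The closest baseline.** In (a) and (b), self-play with exponential weights and linear-bandit estimates (Dudík et al. 2015; Bubeck, Cesa-Bianchi, and Kakade 2012) gives $O(\sqrt{dT\ln K})$ by standard arguments. This is preferable for moderate $K$, but becomes vacuous as $K$ grows. Theorems 3.4 and 3.6 identify what must replace $\ln K$: up to logarithms, it is $d$ in (a) and $d^2$ in (b).

### A.2 Sources of the Techniques

Experts that guess a bounded number of corrections come from Ben-David, Pál, and Shalev-Shwartz (2009). Variance bonuses follow Auer et al. (2002) and Beygelzimer et al. (2011), and playing a fixed point of the experts' responses follows Blum and Mansour (2007). The probes use minimax affine estimation (Donoho 1994) and randomized debiasing (Rhee and Glynn 2015). Lemma B.1 is a form of the known comparison between disagreement and eluder dimension (Foster et al. 2021). The two obstructions in Theorem 3.7 are those that Li et al. (2022) identified for the eluder dimension itself.

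A noiseless ancestor of our theorem is the fact that decision-tree depth is at most the product of the two certificate complexities (Blum and Impagliazzo 1987). Its standard tight example, the AND–OR function, underlies our lower bound for (a). The new step is to combine guessed rows with pessimistic responses, so that an expert of short description competes with an arm that has no short description.

## B Theoretical Analysis

We write $\langle h,h'\rangle_\mu=\sum_k\mu(k)h(k)h'(k)$, with associated norm $\|h\|_\mu$.

**Lemma B.1.** *Suppose $\operatorname{edim}(\tau)\le d$. Fix $i$ and $\mu$, and let*

$$\chi(j)=\sup_{h\in\mathcal D_i}\frac{h(j)^2}{\|h\|_\mu^2+\tau^2}.$$

*Then $\sum_j\mu(j)\chi(j)=O(d\ln^2T)$.*

*Proof.* For $\rho\ge\tau$ and $\sigma>0$, let $S_{\rho,\sigma}$ be the set of $j$ having a witness $h_j\in\mathcal D_i$ with $|h_j(j)|>\rho$ and $\|h_j\|_\mu^2\le\sigma$. Suppose its mass $p$ is positive, and draw $j_1,\dots,j_{2d}$ independently from $\mu$ conditioned on it.

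Call $s$ good if $\sum_{s'<s}h_{j_s}(j_{s'})^2\le\rho^2$. By Markov's inequality, this fails with probability at most $(s-1)\sigma/(p\rho^2)$. The good indices form a $\rho$-eluding sequence, so there are at most $d$ of them. Taking expectations gives $d\ge2d-2d^2\sigma/(p\rho^2)$. Hence $\mu(S_{\rho,\sigma})\le2d\sigma/\rho^2$.

The ratio defining $\chi(j)$ is at most 1 when $|h(j)|\le\tau$. Otherwise choose $\rho\in\{\tau,2\tau,4\tau,\dots\}$ and $\sigma\in\{2\tau^2,4\tau^2,8\tau^2,\dots\}$ with $\rho<|h(j)|\le2\rho$ and $\sigma/2\le\|h\|_\mu^2+\tau^2<\sigma$. Only $O(\ln^2T)$ pairs $(\rho,\sigma)$ can occur, and

$$\chi(j)\le1+\sum_{\rho,\sigma}\frac{8\rho^2}{\sigma}\mathbf 1\{j\in S_{\rho,\sigma}\}.$$

Each summand has mean at most $16d$. ∎

### B.1 Guess Lists: Proof of Lemma 3.1

**Models (a)–(d).** It suffices that, for all $f,j,i$, some $H(i)\in\mathcal H_i$ contains $f$ and has $|g(j,i)-f(j,i)|\le\tau$ for all $g\in H(i)$. To see this, let $m=\operatorname{edim}(\tau)$ and $\varepsilon=\tau\sqrt m$. If (2) held, then for each $s$ some $g_s\in\mathcal F$ would satisfy

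$$|(g_s-f)(j,i_s)|>\varepsilon,\qquad\sum_{s'<s}(g_s-f)(j,i_{s'})^2\le m\tau^2=\varepsilon^2.$$

By antisymmetry this is an $\varepsilon$-eluding sequence of length $m+1$ for row $j$, a contradiction.

In (a), choose in each group meeting row $i$ an entry with the largest $|v_{ki}|$. A guess names one of these entries and one of $\lceil2/\tau\rceil$ intervals of length at most $\tau$ for its value. This fixes all entries of that group in row $i$ to within $\tau$. Thus $N\le d\lceil2/\tau\rceil$.

In (b), view the entries of row $i$ as linear functionals on its span, and choose among them a basis of largest absolute determinant. By Cramer's rule, every entry is a combination of the basis entries with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). A guess specifies every basis entry to within $\tau/d$, so $N\le\lceil2d/\tau\rceil^d$.

Russo and Van Roy (2013) show that a $d$-dimensional linear class with feature and parameter norms at most $S$ has eluder dimension $O(d\ln(2+S^2/\tau))$. The basis above gives $S\le\sqrt d$. Hence $m=O(d\ln T)$ in (b), and therefore also in (a).

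In (c) and (d), take a maximal $\tau$-eluding sequence for row $i$. A guess specifies its at most $d$ entries, each to within $\tau/\sqrt d$. By maximality, two matrices satisfying the same guess differ by at most $\tau$ throughout row $i$. Thus $N\le\lceil2\sqrt d/\tau\rceil^d$.

**Model (e).** A guess names a cell of row $i$ and an interval of length at most $r$ for a fixed representative of that cell. Let $H(i)$ be a correct guess for the cell containing $j$. Every $g\in H(i)$ is within $3r$ of $f$ at $(j,i)$. It is therefore within $5r$ at $(j,i')$ whenever $i'$ and $i$ share a cell of row $j$. A sequence satisfying (2) thus visits each cell of row $j$ at most once. ∎

### B.2 Probes: Proof of Lemma 3.2

We condition on the anchor $i$ and prove (3) with $f(j,i)$ in place of $f(j,\mu)$. Averaging the resulting bounds over $i\sim\mu$ gives $b_j$. Write $g=f(\cdot,i)$. Each duel provides $k\sim\mu$ and a sign $Y$ with mean $g(k)$.

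**Models (a) and (b).** Write $g(k)=\phi(k)^\top\theta$ with known features of dimension at most $d+1$. Let $\Lambda=\sum_k\mu(k)\phi(k)\phi(k)^\top$ and

$$Z_j=\phi(j)^\top\Lambda^+\phi(k)\,Y.$$

For $j\in\operatorname{supp}\mu$, the vector $\phi(j)$ lies in the range of $\Lambda$, so $Z_j$ is unbiased. Its second moment is $\phi(j)^\top\Lambda^+\phi(j)$, whose $\mu$-average is $\operatorname{rank}\Lambda\le d+1$.

**Model (e).** Let $c$ be the cell of $j$ in row $i$, and set $Z_j=Y\mathbf 1\{k\in c\}/\mu(c)$. The bias is at most $r$. The second moment is $1/\mu(c)$, whose $\mu$-average is at most the number of cells.

**Model (c).** The closure of $\mathcal D_i$ is compact, convex and symmetric. Let $h^*$ maximize $h(j)-\|h\|_\mu^2/\eta$ over it, with value $\omega$. Since

$$h(j)\le\sqrt{\chi(j)(\|h\|_\mu^2+\tau^2)}\le\frac{\eta\chi(j)}4+\frac{\|h\|_\mu^2+\tau^2}{\eta},$$

we have $\omega\le\eta\chi(j)/4+\tau^2/\eta$. Put $\psi=2h^*/\eta$. First-order optimality and symmetry give, for all $h\in\mathcal D_i$,

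$$|h(j)-\langle\psi,h\rangle_\mu|\le h^*(j)-\langle\psi,h^*\rangle_\mu=\omega-\tfrac\eta4\|\psi\|_\mu^2.\tag{4}$$

Fix any possible value $g_0$ of row $i$, and set $Z_j=g_0(j)+\psi(k)(Y-g_0(k))$. Its absolute bias is the left side of (4) for $h=g-g_0$. Its second moment is at most $2+8\|\psi\|_\mu^2$. The left side of (3) is therefore at most $32\omega+2\eta$. Lemma B.1 gives the stated cost.

**Model (d).** The guesses in B.1 provide at most $N$ possible values of row $i$, one of which is uniformly within $\tau$ of $g$. Let $\hat g_l$ be the least-squares choice among them from the first $2^l$ duels.

We use the following bound (Györfi et al. 2002, Theorem 7.1). For responses and $N$ fixed functions bounded by 1, least squares on $s$ independent samples has expected squared $L_2$ error at most twice that of the best function, plus $C(1+\ln N)/s$. Here it gives

$$\mathbb E\|\hat g_l-g\|_\mu^2\le2\tau^2+C(1+\ln N)2^{-l}.$$

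Let $L=\lfloor\log_2n\rfloor$ and $\hat g_{-1}=0$. For $l\ge0$ we have $\hat g_l-g\in\mathcal D_i$. Hence, for $-1\le l\le L$,

$$\mathbb E(\hat g_l(j)-g(j))^2\le A_j2^{-l},\qquad A_j=1+(C+3)(1+\ln N)\chi(j).$$

Draw $l$ with probability $p_l=2^{-l-1}$ for $0\le l<L$, and $p_L=2^{-L}$. Perform $M=2^l$ duels and return

$$Z_j=\big(\hat g_l(j)-\hat g_{l-1}(j)\big)/p_l.$$

Then $\mathbb EM=1+L/2$. The expectation of $Z_j$ telescopes to $\mathbb E\hat g_L(j)$, so the bias is at most $\sqrt{2A_j/n}$. Also,

$$\mathbb EZ_j^2\le\sum_{l=0}^L2^{l+1}\cdot6A_j2^{-l}=12(L+1)A_j.$$

Lemma B.1 gives $\sum_j\mu(j)A_j=\tilde O(d^2)$, and Jensen's inequality completes the proof. ∎

### B.3 Self-Play: Proof of Theorem 3.3

**Existence.** Each $w_t$ has finite support. Map $\mu$ to the set of mixtures $\sum_Gw_t(G)\pi_G/W_t$ in which each $\pi_G$ is supported on $\arg\max_j\ell_G(j,\mu)$. This correspondence has nonempty convex values. Its graph is closed because $\ell_G(j,\cdot)$ is linear. Kakutani's theorem provides the fixed point in Step 1. Every arm recommended by an expert of positive weight lies in $\operatorname{supp}\mu_t$, so Step 4 is defined.

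**Two potentials.** For every real $x$, $e^{\operatorname{clip}(x)}\le1+x+x^2$. Let $\mathbb E_t$ denote expectation given the earlier episodes. By (3),

$$\mathbb E_t\,e^{\pm\operatorname{clip}(\eta Z_j)}\le\exp\big(\pm\eta f(j,\mu_t)+\eta b_j\big).\tag{5}$$

Put $x_j=\eta f(j,\mu_t)+2\eta b_j$, so that $|x_j|\le3\eta\le1$. The fixed-point equation, (5) and (1) give

$$\frac{\mathbb E_tW_{t+1}}{W_t}=\sum_j\mu_t(j)\,\mathbb E_te^{s_t(j)}\le\sum_j\mu_t(j)e^{x_j}\le1+2\eta\beta+9\eta^2.$$

For the analysis, define weights $u_t$ by the same initialization and recursion as $w_t$, with $e^{s_t(j)}$ replaced by $e^{\eta f(j,\mu_t)-s_t(j)}$. They have the same support as $w_t$. By (5), each new factor has conditional mean at most 1, so their total $U_t$ is a supermartingale. Applying Markov's inequality to both totals, with probability at least $1-\delta$,

$$\sqrt{W_{n+1}U_{n+1}}\le\frac2\delta\exp\Big(\frac{\eta n}2(2\beta+9\eta)\Big).\tag{6}$$

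Fix a run on which (6) holds. The rest of the argument applies to every arm on this same run.

**Paths.** Consider an auxiliary Markov chain with $G_1=\mathcal F$. Given $G_t$, it independently draws $J_t\sim\pi_t(\cdot\mid G_t)$ and $G_{t+1}\sim Q_t(\cdot\mid G_t)$. Write $\mathsf E$ for expectation over this chain. Unrolling the recursions gives

$$W_{n+1}=\mathsf E\,e^{\sum_ts_t(J_t)},\qquad U_{n+1}=\mathsf E\,e^{\sum_t(\eta f(J_t,\mu_t)-s_t(J_t))}.$$

By Cauchy–Schwarz,

$$\mathsf E\exp\Big(\frac\eta2\sum_tf(J_t,\mu_t)\Big)\le\sqrt{W_{n+1}U_{n+1}}.\tag{7}$$

**Faithful paths.** Fix an arm $j$ and its guesses $H(i)\ni f$. Let

$$S_t=\{i:\ell_{G_t}(j,i)<f(j,i)-\varepsilon\}.$$

Call a path *faithful* if at every step it behaves as follows.

- If $\mu_t(S_t)\le1/n$, it makes no guess.
- Otherwise it draws some $i\in S_t$ and the guess $H(i)$.

Since (2) is impossible, any faithful prefix makes at most $m$ guesses. A step of the first kind has probability $1-1/n$, and a step of the second kind has probability at least $1/(n^2N)$. By backward induction, the faithful paths have total probability at least

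$$(1-1/n)^n(n^2N)^{-m}\ge\tfrac14(n^2N)^{-m}.$$

On a faithful path $f\in G_t$. Since $J_t$ maximizes $\ell_{G_t}(\cdot,\mu_t)$,

$$f(J_t,\mu_t)\ge\ell_{G_t}(J_t,\mu_t)\ge\ell_{G_t}(j,\mu_t)\ge f(j,\mu_t)-\varepsilon-2\mu_t(S_t).$$

Moreover, $\sum_t\mu_t(S_t)\le m+1$ on such a path. The left side of (7) is therefore at least

$$\tfrac14(n^2N)^{-m}\exp\Big(\frac\eta2\Big[\sum_tf(j,\mu_t)-n\varepsilon-2m-2\Big]\Big).$$

Combining this with (6) and taking logarithms proves the theorem. ∎

### B.4 Regret Analysis: Proofs of Theorem 3.4 and Corollary 3.5

**Probes with one duel.** Take $n=T$ and $\delta=1/T$, and let $B=m\ln(n^2N)+\ln(8/\delta)$. Let $V\ge1$ be the coefficient of $\eta$ in the probe cost. It is $d+1$ in (a) and (b), $O(d\ln^2T)$ in (c), and $3r^{-D}$ in (e).

Set $\eta=\sqrt{B/(Vn)}$. If $\eta\le1/3$, Theorem 3.3 gives, with probability at least $1-\delta$,

$$n\max_jf(j,\bar\mu)=O\big(\sqrt{VBn}+n\varepsilon\big).\tag{8}$$

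Here $2m+2\le2B$, and in (c) the extra term is $O(n\tau^2/\eta)=O(1/\eta)$. Both are absorbed by $B/\eta$. In (e), the extra term $2nr$ is absorbed by $n\varepsilon$. If $\eta>1/3$, then $n\le3\sqrt{VBn}$ and (8) holds for any play.

Both arms of episode $t$ have conditional law $\mu_t$, so $R(T)$ is at most the bound in (8) plus 1. Substituting Lemma 3.1 proves (a), (b) and (c). In (e), the bound is $O(r^{-D}\sqrt{T\ln T}+rT)$ at $r=T^{-1/(2D+2)}$, as claimed.

**Model (d).** Take $n=\lfloor T/(5\ln T)\rfloor$, which we may assume is at least 2. Take $\eta=1/(3\sqrt n)$ and $\delta=1/T$. Run Algorithm 1, stopping if the horizon is reached. In any remaining rounds, draw both arms from $\bar\mu$.

For the untruncated run, Theorem 3.3 and the two lemmas give $\max_jf(j,\bar\mu)=\tilde O(d^2/\sqrt n)$ with probability at least $1-1/T$, and hence also in expectation.

The episode lengths $M_t\le n$ are independent, with a common mean $\bar M$. Using $e^x\le1+2x$ on $[0,1]$,

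$$\mathbb E\exp\frac{\sum_tM_t-T}{n}\le\exp(2\bar M-5\ln T)\le\frac1T.$$

Thus the run overshoots the horizon with probability at most $1/T$, and the expected overshoot is at most $n/T\le1$.

Given the past, episode $t$ has expected regret $\bar Mf(j,\mu_t)$ against $j$. Truncation changes the total by at most the overshoot. Since exploitability is nonnegative,

$$R(T)\le1+(\bar Mn+T)\,\mathbb E\max_jf(j,\bar\mu)=\tilde O(d^2\sqrt T).\qquad∎$$

**Proof of Corollary 3.5.** Let $\Gamma_\alpha=d\ln T+d^{\,p}\ln^2(2d\ln T/\alpha)$. Apply (8) with guess lists built for horizon $n$ and with $\delta=T^{-2}$. Then $n=O(\Gamma_\alpha/\alpha^2)$ duels give exploitability at most $\alpha/2$.

Proceed in phases $\alpha=\frac14,\frac18,\dots$. Let $c$ be the heaviest arm in the previous phase's output, chosen arbitrarily in the first phase. Define a handicap by $o(i,c)=-o(c,i)=4\alpha$ for $i\ne c$, and $o=0$ elsewhere.

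Run the algorithm on $(f+o)/2$. A duel is simulated by using, with equal probability, the real outcome or a coin with mean given by $o$. The shifted class is in the same model with parameter at most $d+1$. With probability at least $1-1/T$, every phase that starts would, if completed, output $\bar\mu$ with

$$\max_j(f+o)(j,\bar\mu)\le\alpha.$$

If $\bar\mu(c)>1/2$, play $(c,c)$ from then on.

Work on this event. If $c\ne a_*$, then $(f+o)(a_*,\bar\mu)\ge4\alpha\bar\mu(c)$, so $\bar\mu(c)\le1/4$. The learner therefore never commits wrongly. In every phase $f(a_*,\bar\mu)\le5\alpha$, so the phase costs $O(\Gamma_\alpha/\alpha)$. Truncating a phase cannot increase Condorcet regret.

Finally, $1-\bar\mu(a_*)\le5\alpha/\Delta$. The learner thus commits at most one phase after $\alpha$ falls below $\Delta/10$. The phase costs sum to $O(\Gamma_\Delta/\Delta)$, and the failure event contributes at most 1. ∎

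### B.5 Lower Bounds: Proof of Theorem 3.6

Two signs with means $x,y\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(x-y)^2$. By Pinsker's and Jensen's inequalities, average divergence at most $1/8$ implies average total variation at most $1/4$. We first allow the winner to tie with other arms, and then remove the ties.

**Model (a).** Let $q=d-1$ and $0<\gamma\le\frac1{20}\min\{1,q/\sqrt T\}$. The arms are *proposals* $x\in[q]^q$ and *checkers* $k\in[q]$. Set $f(x,k)=\theta_{k,x_k}$, and let arms of the same kind tie. Putting all tied pairs in one group, each row meets at most $q+1$ groups.

For $z\in[q]^q$, define two kinds of instance.

- In instance $z$, $\theta_{k,a}=\gamma$ if $a=z_k$, and $\theta_{k,a}=-\gamma$ otherwise. Proposal $z$ is a winner and beats every checker by $\gamma$.
- Instance $z^{-k}$ changes $\theta_{k,z_k}$ to $-\gamma$. Checker $k$ is a winner and beats every proposal by $\gamma$. This instance does not depend on $z_k$.

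Let $\Phi$ be the fraction of the $2T$ played arms that are proposals. The regrets against these winners are $\gamma T(1-\mathbb E_z\Phi)$ and $\gamma T\,\mathbb E_{z^{-k}}\Phi$.

Average over uniform $z$ and $k$. Let $N_k$ count duels between checker $k$ and proposals. Since $\sum_kN_k\le T$, the average of $\mathbb P_z(N_k>8T/q)$ is at most $1/8$.

Stop the transcript just before this count would exceed $8T/q$. Under $z^{-k}$, the stopped transcript samples $\theta_{k,z_k}$ at most $8T/q^2$ times on average, because its law does not depend on $z_k$. By the chain rule, its average divergence from the stopped transcript under $z$ is at most

$$\tfrac43(2\gamma)^2\cdot8T/q^2<\tfrac18.$$

The variable $\Phi\mathbf 1\{N_k\le8T/q\}$ is determined by the stopped transcript. Hence, on average, $\mathbb E_z\Phi\le\mathbb E_{z^{-k}}\Phi+\frac14+\frac18$. The two regrets sum on average to at least $5\gamma T/8$, so some instance has regret at least $5\gamma T/16$. Take the largest allowed $\gamma$.

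**Model (e).** Use the same class with $q=\lceil T^{D/(2D+2)}\rceil$ and $\gamma=\frac1{20}T^{-1/(2D+2)}$. For $r\ge2\gamma$, one cell per row suffices. For $r<2\gamma$, the $q+1\le3r^{-D}$ groups serve as cells. The bound $5\gamma T/16$ has the claimed order.

**Model (b).** Let $q=\lfloor d/2\rfloor-1$ and $\gamma=\frac1{20}\min\{1,\sqrt{q^3/T}\}$. An arm is a pair $(x,k)$, where $k\in[q]$ and $x=(x_1,\dots,x_q)$ with each $x_l\in\{\pm1\}^q$. For an unknown $z$ of the same form as $x$, set

$$f_z\big((x,k),(x',k')\big)=\frac\gamma q\big(\langle z_{k'},x_{k'}\rangle-\langle z_k,x'_k\rangle\big).$$

This matrix is antisymmetric. The row of $(x,k)$ is linear in the $q$ numbers $\langle z_l,x_l\rangle$ and the $q$ coordinates of $z_k$, so its dimension is at most $2q$.

Every arm $(z,\kappa)$ is a winner, because

$$f_z\big((z,\kappa),(x',k')\big)=\frac{2\gamma}q\operatorname{Ham}(z_\kappa,x'_\kappa)\ge0,$$

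where $\operatorname{Ham}$ is Hamming distance. Averaged over $\kappa$, this equals $2\gamma$ times the fraction of the $q^2$ signs on which $x'$ and $z$ differ.

A duel depends on at most $2q$ signs of $z$, and flipping one changes its mean by at most $4\gamma/q$. Averaged over a uniformly chosen sign, the divergence between the transcripts before and after flipping it is at most

$$\frac{T\cdot2q}{q^2}\cdot\frac43\Big(\frac{4\gamma}q\Big)^2<\frac18.$$

For uniform $z$, a uniformly chosen played arm therefore gets a uniformly chosen sign wrong with probability at least $\frac12(1-\frac14)=\frac38$. Some pair $(z,\kappa)$ has regret at least $3\gamma T/4$.

**Removing ties.** Number the arms $1,\dots,K$, and let $\zeta$ be the number of the designated winner. Add

$$\xi\big((\zeta-b)^2-(\zeta-a)^2\big)$$

to the entry $(a,b)$. Do this for pairs of the same kind in (a), and for all pairs in (b).

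The added term is antisymmetric, affine in $\zeta$, and positive when $a=\zeta\ne b$. Thus $\zeta$ becomes a Condorcet winner. Rows still meet at most $q+1$ groups in (a), and have dimension at most $2q+2\le d$ in (b). The expected regret of any learner changes by $O(\xi K^2T^2)$, which is negligible for small enough $\xi>0$.

**Models (c) and (d).** Take the convex hull of the class for (b), now with $q=\min\{T,\lfloor c'd/\ln T\rfloor\}$. Its rows still have linear dimension at most $2q+2$. By B.1, its row eluder dimension is $O(q\ln T)$, which is at most $d$ for a small absolute constant $c'$. ∎

### B.6 Richer Dependencies: Proofs of Theorem 3.7 and Corollary 3.8

**Proof of Theorem 3.7.** The values on a maximal $\frac12$-eluding sequence determine a member of $\mathcal G$. Conversely, no difference of two functions can serve twice as a witness in an eluding sequence. So $\mathcal G$ has finite eluder dimension exactly when it is finite. In that case $\operatorname{edim}(\tau)\le|\mathcal G|^2$ for every class with rows of type $\mathcal G$, and Theorem 3.4 applies.

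Suppose $\mathcal G$ is infinite. We use the following theorem (Balogh and Bollobás 2005). For every $m$, any sufficiently large family of distinct sets has a restriction to $m$ points that contains one of three patterns: the empty set and all singletons, the complements of these sets, or a chain of $m+1$ sets. Take $m\ge\max\{4T,2^T\}$. The affine coefficients make the first two patterns equivalent.

*Singletons.* Use arms $0,\dots,4T$. Let $f_0(0,i)=1$ for $i\ge1$, with all other pairs tied, and let $f_w$ reverse the pair $(0,w)$. These rows have the required type. Under $f_0$, some pair $(0,w)$ is ever played with probability at most $1/4$. The transcripts under $f_0$ and $f_w$ then have total variation at most $1/4$. Let $\Phi$ be the fraction of played arms equal to 0. The regrets are at least $T(1-\mathbb E_0\Phi)$ and $T\,\mathbb E_w\Phi$, whose sum is at least $3T/4$.

*Chain.* Use arms $1,\dots,2^T$. In $f_w$, the arm closer to $w+\frac14$ wins with certainty. Each entry is an affine function of a threshold in $w$, so the rows have the required type. Fix the learner's randomness. It has at most $2^{t-1}$ possible histories before round $t$. For uniform $w$, each arm it plays therefore equals $w$ with probability at most $1/2$. The average regret is at least $T/2$. ∎

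**Proof of Corollary 3.8.** We use the symmetrization of Gale, Kuhn, and Tucker (1950). Take arms $\mathcal X\sqcup\mathcal Y\sqcup\{0\}$. Set $f(x,y)=g(x,y)$ and $f(y,0)=f(0,x)=1$, with ties within $\mathcal X$ and within $\mathcal Y$. This preserves convexity and gives row eluder dimension at most $d$. One query simulates a duel $(x,y)$: report $+1$ if the sample is 1, and a fair sign otherwise.

Suppose the output has exploitability at most $\alpha\le1/6$. Let it put masses $a,b,c$ on the three parts, with conditional laws $\sigma$ on $\mathcal X$ and $\sigma'$ on $\mathcal Y$, chosen arbitrarily if the mass is zero. Deviations to the three parts give

$$b\max_xg(x,\sigma')-c\le\alpha,\qquad c-a\min_yg(\sigma,y)\le\alpha,\qquad a-b\le\alpha.$$

Hence $b\,[\max_xg(x,\sigma')-\min_yg(\sigma,y)]\le3\alpha$. Also $a\le b+\alpha$ and $c\le b+2\alpha$, so $b\ge\frac13-\alpha\ge\frac16$. The duality gap is at most $18\alpha$, a bound that is trivial when $\alpha>1/6$. Theorem 3.4 completes the proof. ∎

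## C Limitations

The results concern the number of comparisons. Algorithm 1 maintains exponentially many experts and solves a fixed-point problem, and we make no claim of computational efficiency. The dependencies are assumed known and correct, so annotation error is covered only to the extent that $\mathcal F$ allows for it. For arbitrary nonconvex classes, we do not determine the optimal exponent of $d$, which lies between $3/2$ and $2$.
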